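\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\nul}{\text{\o}}
\newcommand{\Ch}{\mathit{Ch}}
\DeclareMathOperator{\ind}{ind}

\begin{document}
\title{Stable matching: perfect demand types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang proved that a many-to-one matching market without transfers has a stable matching if the firms' demand type is totally unimodular, and asked whether a converse holds. We replace total unimodularity by a strictly weaker condition: a 0-1 matrix built from the demand type is perfect. The condition can be tested in polynomial time. For types that are closed under a change of sign it is exact, in that all markets of the type have a stable matching if and only if the type is perfect. For general types it remains sufficient, and we show that deciding whether a type guarantees a stable matching is coNP-hard. We give an application to firms that hire from hierarchies.
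\end{abstract}

\section{Introduction}

Since \citet{GS62}, the first question asked of a two-sided market has been whether it has a stable matching. The answer is yes when firms regard workers as substitutes \citep{KC82,R84}. It can be no as soon as one firm needs two workers together, as in the following market of \citet{CKK19}.
\begin{equation}\label{ex1}
\begin{aligned}
&f_1: \{w_1,w_2\}\succ\emptyset \qquad\qquad &w_1:&\quad f_1\succ f_2\\
&f_2: \{w_1\}\succ\{w_2\}\succ\emptyset \qquad\qquad &w_2:&\quad f_2\succ f_1
\end{aligned}
\end{equation}
At most one firm can operate, and the three ways of staffing a firm block one another in a cycle.

\citet{H23a} (henceforth, H23) traced this failure to the firms' \emph{demand type}, the set of vectors by which a firm's choice can change when more workers become available. His main theorem states that a stable matching exists whenever the demand type is totally unimodular. In (\ref{ex1}) the demand type contains $(1,1)$ and $(1,-1)$, whose determinant is $-2$. With transfers, the corresponding theorem of \citet{BK19} is an equivalence. H23 left open whether his theorem also has a converse: if the demand type of a market is not totally unimodular, must some market with the same demand type lack a stable matching?

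To see that something else is at work, add a third worker whom both firms need.
\begin{equation}\label{ex2}
f_1: \{w_1,w_2,w_3\}\succ\emptyset \qquad\qquad f_2: \{w_1,w_3\}\succ\{w_2,w_3\}\succ\emptyset
\end{equation}
The demand type is $\{(1,1,1),(1,0,1),(0,1,1),(1,-1,0)\}$, and it contains the same submatrix of determinant $-2$. Yet every market with this demand type has a stable matching. Every firm in such a market needs $w_3$, so we can send her to her favorite among the firms that can be staffed and let that firm choose her colleagues. The difference is that in (\ref{ex1}) firm $f_2$ may exchange its \emph{whole} workforce for another, whereas in (\ref{ex2}) it always keeps an employee.

This paper identifies the condition behind the difference. Only two kinds of vectors enter it. A \emph{team} is a nonnegative vector of the demand type, and a \emph{replacement} is a vector that exchanges one team for a disjoint team. We arrange the teams and replacements in a 0-1 matrix $M$, and call the demand type \emph{perfect} if the polytope $\{\mathbf z\geq\mathbf 0\mid M\mathbf z\leq\mathbf 1\}$ is integral. We prove three things.

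First, a market with a perfect demand type has a stable matching. Totally unimodular types are perfect, so this contains the theorem of H23. The gain is large. With $n$ workers, a totally unimodular type has at most $n(n+1)$ vectors, while a perfect type can have $3^{n-1}/(2n)$ or more.

Second, the condition is exact for symmetric types, those that contain $-\mathbf d$ together with each $\mathbf d$, as the types of \citet{BK19} do. A symmetric type guarantees a stable matching if and only if it is perfect. Total unimodularity does not depend on the signs of the vectors, and perfection is the weakest sufficient condition on demand types that shares this feature. It too can be tested in polynomial time.

Third, we do not characterize the non-symmetric types that guarantee a stable matching, but we prove that recognizing them is coNP-hard. Unless $\mathrm{P}=\mathrm{NP}$, therefore, no condition that can be tested in polynomial time is both necessary and sufficient once signs are taken into account.

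As an application, we obtain stable matchings when workers are organized in hierarchies, firms hire connected groups, and complete replacements take place only between groups led by heads of the same profession. See Section \ref{Sec_App}.

\subsection{Related literature}

The unimodularity theorem for markets with transfers is due to \citet{DKM01} and \citet{BK19}. Without transfers, the closest results are Huang's own extensions of H23. \citet{H22a} proved existence when the sets that firms may choose form a balanced matrix and preferences are complementary or, more generally, additive. Such firms make no replacements, and balanced matrices are perfect \citep{B72}, so this is a special case of Theorem \ref{thm_team}. \citet{H22b} proved existence when the hypergraph that joins each firm to its possible sets of employees is balanced, and his Proposition 1 generalizes both that result and H23. \citet{H23b} gave a concavity condition on the preferences of both sides. These last conditions describe a particular market rather than a demand type, and we do not claim to subsume them; Example \ref{ex_app} satisfies our condition and violates those of \citet{H22b}. Other conditions that admit complementarities are due to \citet{O08} and \citet{H21}.

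Perfect matrices are the incidence matrices of the normal hypergraphs of \citet{L72}, and their role in cooperative games is well known. Following \citet{KW82} and \citet{LOW92}, \citet{BGV97} showed that a family of coalitions guarantees a nonempty core if and only if it is normal. Normal hypergraphs also have stable matchings, by the kernel theorem of \citet{BG96} or by Scarf's lemma \citep{AH98,AF03}. This covers firms that each accept a single set of workers. A demand type, however, does not specify the coalitions. It allows any number of firms, each of which may combine many teams, and the hypergraph of coalitions need not be normal even when the type is totally unimodular. Our contribution to the existence proof is to show that one matrix, which records only firms with at most two acceptable sets, controls all firms of the type.

We borrow several ideas. The view of stable matchings as kernels goes back to \citet{M92}. Letting a worker rank the sets of one employer as the employer does is a device of \citet{K10} and \citet{H22a}. That two sets of one firm need be treated as rivals only if the firm chooses one of them from their union is the observation behind Proposition 1 of \citet{H22b}. In the hardness proof, the two tracks through the variables of a formula are in the spirit of \citet{B91}. Two-wire encodings and workers who carry signals between gadgets also appear in \citet{C26}, who shows that finding a stable matching of a unimodular hypergraph is PPAD-complete. That result concerns computation in a given market, while ours concerns the recognition of types.

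Section \ref{Sec_M} sets up the model and states the results. Section \ref{Sec_method} describes the method, and Section \ref{Sec_App} gives the application. The proofs are in the Appendix.

\section{Model}\label{Sec_M}

\subsection{Preliminaries}

We use the model of H23. Fix a set $W$ of $n$ workers. A \textbf{market} consists of a finite set $F$ of firms, a strict order $\succ_f$ on $2^W$ for each $f\in F$, and a strict order $\succ_w$ on $F\cup\{\nul\}$ for each $w\in W$, where $\nul$ stands for unemployment. A set is acceptable to a firm if the firm ranks it above $\emptyset$, and a firm is acceptable to a worker if she ranks it above $\nul$. We list only acceptable alternatives. Let $\Ch_f(S)$ be $f$'s favorite subset of $S$. Then $\Ch_f(S)\subseteq S'\subseteq S$ implies $\Ch_f(S')=\Ch_f(S)$.

A \textbf{matching} is a map $\mu:W\to F\cup\{\nul\}$, and $\mu(f)$ is the set of workers sent to $f$. The workers \textbf{available} to $f$ form the set $X_f(\mu)=\{w\mid f\succeq_w\mu(w)\}$. Firm $f$ \textbf{blocks} $\mu$ with $S$ if $S\subseteq X_f(\mu)$ and $S\succ_f\mu(f)$.

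\begin{definition}
A matching $\mu$ is \textbf{stable} if $\mu(w)\succeq_w\nul$ for every worker $w$ and no firm blocks $\mu$.
\end{definition}

No firm blocks $\mu$ exactly when $\mu(f)=\Ch_f(X_f(\mu))$ for every $f$. In particular, stability includes the individual rationality of firms, and it depends on a firm only through its choice function.

\subsection{Demand type}

Let $\ind(S)\in\{0,1\}^W$ be the indicator vector of $S$. Following H23, the \textbf{demand type} of a market is the set of all nonzero vectors
\[
\ind(\Ch_f(S))-\ind(\Ch_f(S')),\qquad f\in F,\quad S'\subseteq S\subseteq W.
\]

\begin{definition}
A \textbf{type} is a set $\D$ of nonzero vectors in $\{-1,0,1\}^W$. It is \textbf{symmetric} if $\D=-\D$. A market is \textbf{of type} $\D$ if its demand type is contained in $\D$. The type $\D$ \textbf{guarantees stability} if every market of type $\D$ has a stable matching.\footnote{If $\D$ is the demand type of some market, it is equivalent to consider only the markets whose demand type equals $\D$, as H23 does. Indeed, the firms of that market can be added to any other market and made unacceptable to all workers.}
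\end{definition}

A type is \textbf{totally unimodular} if every square submatrix of the matrix with its vectors as columns has determinant $0$ or $\pm1$. Our condition uses less information.

\begin{definition}
A \textbf{team structure} $(\T,\R)$ consists of a family $\T$ of nonempty subsets of $W$, called \textbf{teams}, and a family $\R$ of unordered pairs of disjoint teams, called \textbf{replacements}. The team structure of a type $\D$ has as teams the sets $A$ with $\ind(A)\in\D$, and as replacements the pairs $\{A,B\}$ of disjoint teams with $\ind(A)-\ind(B)\in\D\cup-\D$.
\end{definition}

Regard each replacement as a new point, its \textbf{label}. The hypergraph $\Hy$ of a team structure has point set $W\cup\R$ and the hyperedges
\begin{equation}\label{hyper}
A\quad(A\in\T),\qquad\qquad A\cup\{r\}\ \text{ and }\ B\cup\{r\}\quad(r=\{A,B\}\in\R).
\end{equation}
Let $M$ be its incidence matrix, with a row for each point and a column for each hyperedge.

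\begin{definition}
A team structure is \textbf{perfect} if $M$ is a perfect matrix, that is, if all vertices of $\{\mathbf z\geq\mathbf 0\mid M\mathbf z\leq\mathbf 1\}$ are integral. A type is perfect if its team structure is.
\end{definition}

In (\ref{ex1}) there is one replacement, $r=\{\{w_1\},\{w_2\}\}$. Putting weight $1/2$ on each of $\{w_1,w_2\}$, $\{w_1,r\}$ and $\{w_2,r\}$ gives a fractional vertex. In (\ref{ex2}) there is no replacement and every team contains $w_3$, so the polytope is an integral simplex.

\subsection{Existence theorem}

\begin{theorem}\label{thm_main}
\begin{itemize}
\item[(i)] Every perfect type guarantees stability.
\item[(ii)] Every symmetric type that guarantees stability is perfect.
\end{itemize}
\end{theorem}

The main theorem of H23 follows from part (i) and the next proposition.

\begin{proposition}\label{prop_TU}
Every totally unimodular type is perfect.
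\end{proposition}

The converse fails by (\ref{ex2}), so the answer to the question of H23 is no. A totally unimodular type has at most $n(n+1)$ vectors \citep{He57}, and perfect types can be exponentially larger.\footnote{Take all firms $A\succ B\succ\emptyset$ in which $A$ and $B$ each consist of one fixed worker and $\lfloor(n-1)/2\rfloor$ others, where $n\geq3$. Every team of the resulting demand type contains the fixed worker, so the type is perfect. Besides the teams, it contains every nonzero vector that has sum zero and vanishes at the fixed worker. Zero is the most frequent of the $2n-1$ possible sums in $\{-1,0,1\}^{n-1}$, so the type has at least $3^{n-1}/(2n)$ vectors.}

Part (ii) shows that the hypothesis cannot be weakened further without using signs. Let $\D$ be the demand type of a market. It contains no vector $\mathbf d\leq\mathbf 0$, because $\Ch_f(S)\subseteq\Ch_f(S')$ and $S'\subseteq S$ force the two choices to be equal. Hence $\D$ and $\D\cup-\D$ have the same team structure. If it is not perfect, some market of type $\D\cup-\D$ has no stable matching. After we add the original firms as unacceptable firms, the demand type of this market agrees with $\D$ up to signs. Thus \emph{every sufficient condition that depends only on $\D\cup-\D$ implies perfection}.

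We derive Theorem \ref{thm_main} from a finer statement, which places no restriction on how a firm moves between overlapping teams. A market \textbf{conforms} to $(\T,\R)$ if, for every firm $f$,
\begin{itemize}
\item[(a)] every nonempty set $\Ch_f(S)$ belongs to $\T$, and
\item[(b)] whenever $S'\subseteq S$ and the sets $\Ch_f(S)$ and $\Ch_f(S')$ are nonempty and disjoint, they form a pair in $\R$.
\end{itemize}

\begin{theorem}\label{thm_team}
All markets that conform to a team structure have a stable matching if and only if the team structure is perfect.
\end{theorem}

The next theorem separates symmetric types from general ones. A type is given by the list of its vectors.

\begin{theorem}\label{thm_hard}
\begin{itemize}
\item[(i)] Whether a type is perfect, and hence whether a symmetric type guarantees stability, can be decided in polynomial time.
\item[(ii)] Deciding whether a type guarantees stability is coNP-hard. This holds even for the demand types of markets in which each firm has at most two acceptable sets.
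\end{itemize}
\end{theorem}

The proof of part (ii) produces types that guarantee stability and are not perfect. So symmetry cannot be dropped from Theorem \ref{thm_main}(ii).

Like total unimodularity, perfection does not cover all substitutable profiles. No sufficient condition on demand types can do so, since Example 2 of H23 is a substitutable profile with the same demand type as (\ref{ex1}).

\section{Method}\label{Sec_method}

Section \ref{Sec_graph} describes the proof of existence and Section \ref{Sec_cyc} the converse. Section \ref{Sec_illu} gives an example, and Section \ref{Sec_sign} explains what changes when signs matter.

We rely on three known results. A family of sets has the \textbf{Helly property} if every pairwise intersecting subfamily has a common point. Its \textbf{intersection graph} joins two members when they meet. A graph is perfect if the chromatic number of each induced subgraph equals its clique number. An \textbf{odd hole} is an induced cycle of odd length at least $5$, and an \textbf{odd antihole} is an induced complement of a cycle of odd length at least $7$.

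\begin{fact}[\citealp{L72}; \citealp{C75}]\label{fact_L}
The incidence matrix of a finite family of nonempty finite sets is perfect if and only if the family has the Helly property and its intersection graph is perfect.
\end{fact}

\begin{fact}[\citealp{CRST06}]\label{fact_S}
A graph is perfect if and only if it has no odd hole and no odd antihole.
\end{fact}

\begin{fact}[\citealp{BG96}]\label{fact_K}
Orient each edge of a perfect graph in one or both directions, and say that $u$ dominates $v$ if there is an arc from $u$ to $v$. Suppose that every clique has a vertex that dominates all its other vertices. Then there is a \textbf{kernel}: a set of pairwise nonadjacent vertices such that every other vertex is dominated by one of them.
\end{fact}

\subsection{A conflict graph}\label{Sec_graph}

An \textbf{option} of firm $f$ is a pair $(f,A)$ with $A\neq\emptyset$ and $\Ch_f(A)=A$. Every nonempty choice of $f$ gives an option. The option is \textbf{feasible} if $f$ is acceptable to all workers in $A$. The \textbf{conflict graph} $G$ has the options as its vertices. Distinct options $(f,A)$ and $(g,B)$ are joined by
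\begin{itemize}
\item an \textbf{overlap edge} if $A\cap B\neq\emptyset$;
\item a \textbf{replacement edge} if $f=g$, $A\cap B=\emptyset$, and $\Ch_f(A\cup B)\in\{A,B\}$.
\end{itemize}
When they are adjacent, $(f,A)$ \textbf{dominates} $(g,B)$ if $f=g$ and $A\succ_fB$, or if $f\succ_wg$ for some $w\in A\cap B$. Every edge receives at least one direction.

Two options of one firm need not be adjacent. Nevertheless a kernel never contains two of them.

\begin{lemma}\label{lem_kernel}
If the subgraph of $G$ induced by the feasible options has a kernel, then the market has a stable matching.
\end{lemma}

The graph $G$ can be much larger than the intersection graph of $\Hy$, since a firm may have many options. The key step is that perfection leaves only two kinds of firms.

\begin{lemma}\label{lem_firm}
Suppose that the market conforms to a perfect team structure.
\begin{itemize}
\item[(a)] No team meets both members of a replacement.
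\item[(b)] If two options of a firm are joined by a replacement edge, then all options of that firm are pairwise adjacent.
\end{itemize}
\end{lemma}

This lets us transfer an odd hole or odd antihole of $G$ to $\Hy$, where there is none.

\begin{lemma}\label{lem_graph}
Suppose that the market conforms to a perfect team structure. Then $G$ is perfect, and the options in any clique of $G$ have a firm or a worker in common.
\end{lemma}

The common agent of a clique selects an option that dominates the others, so Fact \ref{fact_K} applies. H23 instead rounds a stable matching of a market with divisible workers. We need no such market, as the fixed-point content of our argument lies in Fact \ref{fact_K}.

\subsection{Cyclic markets}\label{Sec_cyc}

Call a firm \textbf{elementary} for $(\T,\R)$ if its preference is $A\succ\emptyset$ with $A\in\T$, or $A\succ B\succ\emptyset$ with $\{A,B\}\in\R$.

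\begin{lemma}\label{lem_cyc}
If a team structure is not perfect, then some market of elementary firms has no stable matching.
\end{lemma}

Facts \ref{fact_L} and \ref{fact_S} provide hyperedges that violate the Helly property or form an odd hole or odd antihole. We place them on a circle, turn the labels into firms, and let every agent prefer each hyperedge to the preceding one.

\subsection{Illustrative example}\label{Sec_illu}

\begin{example}\label{ex_five}
Let the teams be $\{w_1\},\{w_2\},\{w_3\},\{w_1,w_2\}$, and let the replacements be $r=\{\{w_1\},\{w_3\}\}$ and $r'=\{\{w_2\},\{w_3\}\}$. The hyperedges
\[
\{w_1,r\},\quad\{w_3,r\},\quad\{w_3,r'\},\quad\{w_2,r'\},\quad\{w_1,w_2\}
\]
form an odd hole. The team $\{w_3\}$ appears twice, which is why (\ref{hyper}) has a separate copy of a team for each of its replacements. The construction of Lemma \ref{lem_cyc} gives the market
\begin{align*}
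&f_1:\{w_3\}\succ\{w_1\}\succ\emptyset & w_1:&\quad f_1\succ f_3\\
&f_2:\{w_2\}\succ\{w_3\}\succ\emptyset & w_2:&\quad f_3\succ f_2\\
&f_3:\{w_1,w_2\}\succ\emptyset & w_3:&\quad f_2\succ f_1
\end{align*}
A stable matching would have to use every second hyperedge of the hole, which is impossible.
\end{example}

\subsection{The role of signs}\label{Sec_sign}

Example \ref{ex_five} needs $w_3$ to replace $w_1$ and $w_2$ to replace $w_3$. A symmetric type allows each replacement in both directions. A non-symmetric type may not, and a one-way replacement acts as a wire: the firm $A\succ B\succ\emptyset$ passes information from the workers in $A$ to those in $B$, but not back. For Theorem \ref{thm_hard}(ii) we use such wires to build a loop through two teams $T_P$ and $T_Q$. The loop can destroy stability only if it can carry two incomparable signals from $T_P$ to $T_Q$. We arrange that it can do so exactly when a given formula is satisfiable.

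\section{Application}\label{Sec_App}

Suppose that the workers are the nodes of a rooted forest. Each tree is a hierarchy, such as a laboratory, and its root is the head. Each hierarchy belongs to one of two professions. A \textbf{group} is a nonempty connected set of workers in the forest, and it is \textbf{headed} if it contains a root. A \textbf{joint group} is the union of two headed groups from different professions.

\begin{example}\label{ex_app}
Worker $w_1$ heads a hierarchy in which $w_2$, $w_3$ and $w_4$ report to her. Worker $w_5$ forms a second hierarchy of the same profession. The firms' preferences are
\begin{align*}
&f_1:\{w_1,w_2,w_3\}\succ\{w_5\}\succ\emptyset\\
&f_2:\{w_1,w_3,w_4\}\succ\{w_1,w_2,w_4\}\succ\emptyset\\
&f_3:\{w_1,w_2\}\succ\{w_1\}\succ\{w_2\}\succ\emptyset
\end{align*}
The demand type is not totally unimodular, since it contains $(1,1)$ and $(-1,1)$ in the coordinates $w_2,w_3$. The coalitions $\{f_2,w_1,w_3,w_4\}$, $\{f_1,w_1,w_2,w_3\}$ and $\{f_2,w_1,w_2,w_4\}$ form an odd cycle through $f_2,w_3,w_2$ that is forbidden by Proposition 1 of \citet{H22b}. The hypergraph of coalitions is not normal either, because $\{f_3,w_1\}$, $\{f_3,w_2\}$ and $\{f_1,w_1,w_2,w_3\}$ violate the Helly property. By the theorem below, a stable matching exists whatever the workers' preferences are.
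\end{example}

\begin{definition}
Firms \textbf{hire from hierarchies} if every nonempty choice of a firm is a group or a joint group, and if two nonempty choices of a firm from nested sets are disjoint only when both are headed groups of the same profession.
\end{definition}

\begin{theorem}\label{thm_app}
If firms hire from hierarchies, then a stable matching exists.
\end{theorem}

With one profession and only headed groups, firms may rank the groups in any way. This case contains the specialists of Section 4 of H23, as one sees by arranging the workers of each upgrade in a path. It also contains the unit-demand market with leaders and followers of \citet{H23b}, in which each tree is a star. The stabilizing effect of connected coalitions in a tree is known from \citet{LOW92} and \citet{D04}.

\section{Appendix}

\subsection{Proofs of the lemmata}

\begin{proof}[Proof of Lemma \ref{lem_kernel}]
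Let $K$ be a kernel. The worker sets of its options are pairwise disjoint. Put $\mu(w)=f$ if $w\in A$ for some $(f,A)\in K$, and $\mu(w)=\nul$ otherwise. By feasibility, $\mu(w)\succeq_w\nul$ for all $w$.

Fix a firm $f$, and let $X=X_f(\mu)$ and $C=\Ch_f(X)$. Every $(f,B)\in K$ satisfies $B\subseteq X$ and $B\succ_f\emptyset$. So if $C=\emptyset$, then $\mu(f)=\emptyset$. Otherwise $(f,C)$ is a feasible option. No $(f,B)\in K$ dominates it, because $B\subseteq X$. No $(g,B)\in K$ with $g\neq f$ dominates it, because a worker in $B\cap C$ is matched to $g$ and lies in $X$, so she prefers $f$. Hence $(f,C)\in K$. Any other $(f,B)\in K$ would satisfy $\Ch_f(B\cup C)=C$ and would be adjacent to $(f,C)$. Thus $\mu(f)=C$ in both cases, and $\mu$ is stable.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_firm}]
(a) If a team $C$ meets both members of $r=\{A,B\}$, then $C$, $A\cup\{r\}$ and $B\cup\{r\}$ intersect pairwise and have no common point. This contradicts Fact \ref{fact_L}.

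(b) Fix $f$ and identify its options with their teams. By conformity, the two ends of a replacement edge form a pair in $\R$. Call a connected component of the options of $f$ under overlap edges a \emph{division}.

\emph{Options $A,B$ in different divisions are joined by a replacement edge.} The set $C=\Ch_f(A\cup B)$ is an option, so it cannot meet both $A$ and $B$. If $C\subseteq A$, say, then $C=\Ch_f(A)=A$.

\emph{No replacement edge lies inside a division.} Let $E$ be the choice of $f$ from the union of the teams in the division. Then $E$ is a team, and it meets some member of the division. Suppose that it misses another. By connectedness there are overlapping members $C,C'$ such that $E$ meets $C$ and misses $C'$. Conformity gives $\{E,C'\}\in\R$, and $C$ meets both $E$ and $C'$, contrary to (a). So $E$ meets all members of the division. By (a), no two of them form a replacement.

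Now suppose that $f$ has a replacement edge. Then it has at least two divisions, and it remains to show that any two members of one division overlap. If not, that division has disjoint members $A,B$ and a member $C$ that meets both. Take $U$ in another division, and let $r=\{U,A\}$ and $r'=\{U,B\}$, which belong to $\R$. Then
\[
U\cup\{r\},\quad A\cup\{r\},\quad C,\quad B\cup\{r'\},\quad U\cup\{r'\}
\]
form an odd hole in the intersection graph of $\Hy$. This contradicts Facts \ref{fact_L} and \ref{fact_S}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_graph}]
Lemma \ref{lem_firm}(a) has the following consequence.
\begin{itemize}
\item[($*$)] A common neighbor of the two ends of a replacement edge is joined to at least one of them by a replacement edge. In particular, it belongs to the same firm.
\end{itemize}

\emph{Cliques.} A clique that contains a replacement edge belongs to one firm, by ($*$). In any other clique the teams intersect pairwise, and they have a common worker by the Helly property of $\Hy$.

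By Fact \ref{fact_S}, it remains to exclude odd holes and odd antiholes. No two vertices of such a graph have the same closed neighborhood. It therefore suffices to assign to its vertices hyperedges of $\Hy$ so that distinct vertices are adjacent exactly when their hyperedges meet. These hyperedges are then distinct and form an odd hole or odd antihole, contrary to perfection.

\emph{Odd holes.} Two replacement edges of an odd hole cannot share an end, since their three ends would be pairwise adjacent by Lemma \ref{lem_firm}(b). They cannot have the same pair of teams either, since their four ends would lie on a cycle of length $4$. Assign to a vertex $(f,A)$ the hyperedge $A\cup\{r\}$ if it lies on a replacement edge of the hole whose pair of teams is $r$, and the hyperedge $A$ otherwise. This assignment has the required property.

\emph{Odd antiholes.} If an odd antihole has no replacement edge, assign to each vertex its team. Suppose that it has one. Number the vertices modulo $k$, where $k\geq7$ is odd, so that exactly the consecutive vertices are nonadjacent and the replacement edge joins $0$ and $d$, with $2\leq d\leq(k-1)/2$. The vertices $d+2,\ldots,k-2$ are common neighbors of $0$ and $d$. By ($*$) and Lemma \ref{lem_firm}(b) they are pairwise adjacent. They are also consecutive, so there is at most one of them. Hence $k\leq d+4$, which forces $k=7$ and $d=3$. So every replacement edge of the antihole joins vertices at cyclic distance $3$. But vertex $5$ is at cyclic distance $2$ from both $0$ and $3$, and by ($*$) it is joined to one of them by a replacement edge. This is a contradiction.
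\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_cyc}]
Given hyperedges $E_1,\ldots,E_k$, indexed modulo $k$, call a set $I$ of indices \emph{protecting} if the $E_i$ with $i\in I$ are pairwise disjoint and every $E_j$ with $j\notin I$ meets some $E_i$ with $i\in I$ and $i\neq j-1$. We first find distinct hyperedges of $\Hy$ with no common point and no protecting set. By Facts \ref{fact_L} and \ref{fact_S}, one of three cases occurs.

\emph{Some pairwise intersecting hyperedges have no common point.} Order them arbitrarily. A protecting set would be a singleton $\{i\}$, and the requirement fails at $j=i+1$.

\emph{Some hyperedges form an odd hole.} Order them along the hole. For a protecting set, $j\in I$ would hold exactly when $j+1\notin I$. This is impossible because $k$ is odd.

\emph{Some hyperedges form an odd antihole.} Let $c=(k+1)/2$, so that $2c\equiv1$ modulo $k$. Number the hyperedges so that $E_i$ and $E_j$ are disjoint exactly when $j=i\pm c$. A protecting set would be contained in some $\{i,i+c\}$. The requirement fails at $j=i+1=i+2c$, because $E_j$ misses $E_{i+c}$.

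In each case, every point is missing from some $E_l$. Let the point rank the hyperedges that contain it in the order $E_{l+1},E_{l+2},\ldots,E_{l-1}$, from worst to best. A point that lies in both $E_{j-1}$ and $E_j$ then prefers $E_j$.

For each $E_j$ without a label, create a firm that accepts only $E_j$. For each label $r$ that occurs, create a firm that accepts the one or two teams $E_j\cap W$ with $r\in E_j$, and ranks them as $r$ does. These firms are elementary. The two teams of a replacement are disjoint, so a worker lies in at most one hyperedge of each firm. Her ranking of hyperedges is therefore a ranking of firms. Make these firms acceptable to her and all others unacceptable.

Suppose that a stable matching exists, and let $I$ be the set of $i$ such that the firm of $E_i$ hires $E_i\cap W$. These hyperedges are pairwise disjoint. For $j\notin I$, the firm of $E_j$ does not block with $E_j\cap W$. So the label of $E_j$ or one of its workers lies in some $E_i$ with $i\in I$ and prefers $E_i$ to $E_j$. Then $i\neq j-1$. Thus $I$ is protecting, a contradiction.
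\end{proof}

\subsection{Proofs of Theorems \ref{thm_main} and \ref{thm_team} and Proposition \ref{prop_TU}}

\begin{proof}[Proof of Theorem \ref{thm_team}]
Let a market conform to a perfect team structure. By Lemma \ref{lem_graph}, the feasible options induce a perfect graph. Consider a clique. If it belongs to one firm, that firm's favorite option in the clique dominates the others. Otherwise its options have a common worker $w$. Take $w$'s favorite among the firms in the clique, and that firm's favorite among its options in the clique. This option dominates the others. Fact \ref{fact_K} and Lemma \ref{lem_kernel} now give a stable matching. The converse follows from Lemma \ref{lem_cyc}, since a market of elementary firms conforms to the team structure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
A market of type $\D$ conforms to the team structure of $\D$; for requirement (a), take $S'=\emptyset$ in the definition of the demand type. So (i) follows from Theorem \ref{thm_team}. An elementary firm contributes to the demand type either $\ind(A)$ alone or the three vectors $\ind(A)$, $\ind(B)$ and $\ind(A)-\ind(B)$. When $\D$ is symmetric, all of these lie in $\D$. So (ii) follows from Lemma \ref{lem_cyc}.
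\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_TU}]
Let $\D$ be totally unimodular, and take a square submatrix of $M$. Whenever it contains the row of a label $r=\{A,B\}$ and both columns $A\cup\{r\}$ and $B\cup\{r\}$, subtract one of these columns from the other. Each label row now has at most one nonzero entry, which equals $1$. Expand the determinant along these rows. It is zero or, up to sign, the determinant of a matrix whose columns are restrictions of vectors in $\D\cup-\D$. Hence it is $0$ or $\pm1$. So $M$ is totally unimodular, and $\{\mathbf z\geq\mathbf 0\mid M\mathbf z\leq\mathbf 1\}$ is integral \citep{HK56}.
\end{proof}

\subsection{Proof of Theorem \ref{thm_hard}}

(i) The hypergraph $\Hy$ has at most $2|\D|$ hyperedges and can be built in polynomial time. A family has the Helly property if and only if, for any three points, the members that contain at least two of them have a common point \citep{BD75}. Graphs without odd holes and odd antiholes can be recognized in polynomial time \citep{CCLSV05}. Now apply Facts \ref{fact_L} and \ref{fact_S} and Theorem \ref{thm_main}.

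\medskip
(ii) Let $\varphi$ be a formula in conjunctive normal form with variables $1,\ldots,k$ and nonempty clauses $C_1,\ldots,C_m$, where $k,m\geq1$. We construct in polynomial time a type $\D$ that guarantees stability if and only if $\varphi$ is unsatisfiable. Throughout, $h\in\{1,2\}$.

\paragraph{The digraph.}
Take nodes $u_i^h$ for $0\leq i\leq k$ and $c_j$ for $1\leq j\leq m$, and put $c_0=u_k^2$. For each of the two literals $\ell$ of each variable $i$, take nodes $x_\ell^1,x_\ell^2$ and a node $y_{\ell,j}$ for each clause $C_j$ that contains $\ell$. The arcs are
\[
u_{i-1}^h\to x_\ell^h\to u_i^h,\qquad\qquad c_{j-1}\to y_{\ell,j}\to c_j.
\]
The $x$- and $y$-nodes of negated literals are \emph{negative}, and all other nodes are \emph{positive}. Subdivide each arc between two positive nodes by a new negative node, so that every arc joins nodes of opposite signs. Let $N$ be the resulting set of nodes. Put $s_h=u_0^h$, $t_1=u_k^1$ and $t_2=c_m$; these four nodes are positive. Finally, add unsigned nodes $P,Q,z_1,z_2$ and the eight arcs
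\[
P\to s_h,\qquad t_h\to Q,\qquad Q\to z_h,\qquad z_h\to P.
\]
The arcs that leave $P$ or $Q$ are \emph{special}, and the others are \emph{ordinary}. The $x$- and $y$-nodes of the two literals of variable $i$ form a \emph{cell} $\mathcal B_i$. Every other node is a cell by itself.

\paragraph{The type.}
Each node $v$ has a team $T_v$, which consists of
\begin{itemize}
\item one private worker;
\item for each node $v'$ of the opposite sign in the cell of $v$, one worker shared with $T_{v'}$;
\item a worker $b_e$ for each arc $e$ entering $v$, and a worker $a_e$ for each ordinary arc $e$ leaving $v$.
\end{itemize}
There are no other overlaps. For an arc $e$ leaving $u$, let $A_e=\{a_e\}$ if $e$ is ordinary and $A_e=T_u$ if $e$ is special. An \emph{$e$-firm} is a firm with preference $A_e\succ\{b_e\}\succ\emptyset$. Let $\D$ be the demand type of a market with one $e$-firm for each arc $e$ and one firm $T_v\succ\emptyset$ for each node $v$. Its teams are the sets $T_v$, $\{a_e\}$ and $\{b_e\}$, and its remaining vectors are the $\ind(A_e)-\ind(\{b_e\})$. We call a node $v$ \emph{active} if some firm hires $T_v$.

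\paragraph{Step 1: if $\varphi$ is satisfiable, then $\D$ does not guarantee stability.}
Fix a satisfying assignment. For each $h$, choose a directed path from $s_h$ to $t_h$ in $N$ whose $x$- and $y$-nodes belong to true literals. Keep only these two paths, the four unsigned nodes, and the eight added arcs. Take an $e$-firm $f_e$ for each kept arc $e$, and a firm $f_v$ with preference $T_v\succ\emptyset$ for each kept node $v\notin\{P,Q\}$. Write $p_h$ for the firm of the arc $P\to s_h$, and $q_h$ for the firm of the arc $Q\to z_h$.

A worker accepts the firms that have her in an acceptable set. For kept arcs $e$ the rankings are
\begin{align*}
a_e:&\quad f_u\succ f_e &&\text{if $e$ is ordinary and leaves $u$,}\\
b_e:&\quad f_e\succ f_v &&\text{if $e$ enters $v\notin\{P,Q\}$,}\\
b_e:&\quad q_h\succ f_e\succ q_{3-h} &&\text{if $e$ is $t_h\to Q$,}\\
b_e:&\quad p_{3-h}\succ f_e\succ p_h &&\text{if $e$ is $z_h\to P$.}
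\end{align*}
The private workers of $P$ and $Q$ rank their two firms arbitrarily. Every other worker is wanted by at most one firm, because the kept nodes in each $\mathcal B_i$ have the same sign.

Suppose that there is a stable matching. If a kept ordinary arc $e$ leaves $u$, then $f_e$ hires $a_e$ exactly when $u$ is inactive. If a kept arc $e$ enters $v\notin\{P,Q\}$, then $v$ is active exactly when $f_e$ hires $A_e$. Indeed, if $f_e$ hires $A_e$, all of $T_v$ is available to $f_v$, and otherwise $f_e$ hires $b_e$. So activity alternates along the two paths, and
\[
t_h\text{ is active}\iff p_h\text{ hires }T_P,\qquad\qquad z_h\text{ is active}\iff q_h\text{ hires }T_Q.
\]
In particular $t_{3-h}$ is inactive for some $h$, and the firm of the arc $t_{3-h}\to Q$ then hires no worker of $T_Q$. If $Q$ were inactive, $q_h$ would block with $T_Q$. So $Q$ is active, and in the same way so is $P$.

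Let $p_h$ be the firm that hires $T_P$. Then $t_h$ is active, so for the arc $e$ from $t_h$ to $Q$ the firm $f_e$ hires nobody. It would block with $b_e$ if $q_{3-h}$ hired $T_Q$. Hence $q_h$ hires $T_Q$, and $z_h$ is active. For the arc $e'$ from $z_h$ to $P$, the firm $f_{e'}$ then hires nobody and blocks with $b_{e'}$, who works for $p_h$. This is a contradiction.

\medskip
In the remaining steps, $\varphi$ is unsatisfiable and an arbitrary market of type $\D$ is given. We construct a stable matching.

\paragraph{Step 2: the firms of type $\D$.}
Let $A=\Ch_f(S)$ and $B=\Ch_f(S')$ be distinct and nonempty, with $S'\subseteq S$. Both are teams. So is $A\setminus B$, since the positive part of every vector in $\D$ is a team. If $A=T_v$, then $A\setminus B$ contains the private worker of $v$ and so equals $A$. If $A$ is a singleton, then again $A\setminus B=A$. Thus $A$ and $B$ are disjoint, and $(A,B)=(A_e,\{b_e\})$ for some arc $e$.

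Taking $S=W$ shows that every nonempty choice of $f$ other than $\Ch_f(W)$ is a set $\{b_e\}$ with $A_e=\Ch_f(W)$. There cannot be two such sets $\{b_e\}$ and $\{b_{e'}\}$. Otherwise $\Ch_f(\{b_e,b_{e'}\})$ would differ from one of them and so would equal some $A_{e''}$, but no $A_{e''}$ consists of $b$-workers only. We may therefore assume that each firm accepts a single team or is an $e$-firm. Firms that accept nothing can be ignored.

\paragraph{Step 3: reduction to cells.}
A \emph{$v$-firm} is a firm whose first choice is $T_v$. A \emph{plan} makes some nodes with disjoint teams active, and gives $T_v$ to a $v$-firm for each active node $v$. It determines an \emph{outside option} for every worker, as follows. The outside option of $a_e$ is her favorite among $\nul$ and the firms that accept $\{a_e\}$. An $e$-firm is \emph{busy} if $e$ is special and the plan gives it $A_e$, or if $e$ is ordinary, leaves an inactive node, and the firm is the outside option of $a_e$. The outside option of $b_e$ is her favorite among $\nul$ and the firms that accept $\{b_e\}$ and are not busy. For all other workers it is $\nul$.

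Let $V_v$ be the set of $v$-firms that all workers in $T_v$ prefer to their outside options. A \emph{solution} of a cell is a stable matching of the small market formed by the workers of the cell and the firms in $V_v$, for $v$ in the cell, where each firm in $V_v$ accepts only $T_v$. The teams of a cell have a bipartite intersection graph, so a solution exists by Fact \ref{fact_L} and Theorem \ref{thm_team}.

It suffices to find a plan that restricts to a solution on every cell. Given such a plan, send each remaining worker to her outside option. A busy firm then hires its set $A_e$ and nothing else, and each firm hires an acceptable set or nobody. Each worker does at least as well as her outside option. A firm that blocked with $T_v$ would therefore lie in $V_v$ and would block the solution of the cell. A firm that blocked with $\{b_e\}$ would not be busy. So a firm that blocked with $\{a_e\}$ or $\{b_e\}$ would be among those from which that worker's outside option was chosen, which is impossible.

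We record how outside options depend on the plan. Only those of the workers $b_e$ vary. If $e$ is ordinary and leaves $u$, the outside option of $b_e$ depends only on whether $u$ is active, and it is weakly better if $u$ is active. If $e$ is $P\to s_h$, it is her favorite among $\nul$ and all firms that accept $\{b_e\}$, unless that favorite hires $T_P$, in which case it is her second favorite. In the latter case we say that the \emph{signal} of $P$ is $h$. By Step 2 this happens for at most one $h$. If it happens for neither, the signal is $0$. Thus the signal is determined by the firm that hires $T_P$, and it is $0$ when $P$ is inactive. The signal of $Q$ is defined in the same way from the arcs $Q\to z_h$.

Call a $v$-firm \emph{efficient} if no other $v$-firm is preferred to it by all workers in $T_v$. For each firm in $V_v$ there is an efficient firm in $V_v$ that all these workers like at least as much.

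\paragraph{Step 4: a monotone map.}
A \emph{state} is a vector $\sigma\in\{0,1\}^N$, where $\sigma(v)=1$ means that $v$ is active if $v$ is positive, and that $v$ is inactive if $v$ is negative. A state $\sigma$ and a signal $\pi$ of $P$ determine $V_v$ for all $v\in N$. The set $V_{s_h}$ depends only on whether $\pi=h$, and it is weakly larger if so. For any other $v\in N$, the set $V_v$ depends only on the values of $\sigma$ at the in-neighbors of $v$. Since arcs join opposite signs, raising these values weakly enlarges $V_v$ if $v$ is positive and weakly shrinks it if $v$ is negative.

Call a cell of $N$ \emph{high} at $(\sigma,\pi)$ if it has a solution in which no negative node is active. Select such a solution for each high cell, and any solution for each other cell of $N$. Within a cell, teams of the same sign are disjoint and teams of opposite signs meet. So the resulting state $\Phi_\pi(\sigma)$ is given by
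\begin{equation}\label{Phi}
\Phi_\pi(\sigma)(v)=1\iff
\begin{cases}
\text{the cell of $v$ is high and }V_v\neq\emptyset,&v\text{ positive},\\
\text{the cell of $v$ is high or }V_v=\emptyset,&v\text{ negative}.
\end{cases}
\end{equation}

A high cell stays high when the sets $V_v$ of its positive nodes grow and those of its negative nodes shrink. To see this, give the team of each positive node with $V_v\neq\emptyset$ to an efficient firm in $V_v$ that its workers like at least as much as their previous firm, if they had one. No firm of a positive node blocks, by efficiency. No firm of a negative node blocks, since it did not block before and no worker is worse off.

Hence each $\Phi_\pi$ is monotone, and $\Phi_0\leq\Phi_1,\Phi_2$. Let $\sigma^\pi$ be the least fixed point of $\Phi_\pi$. It lies below every $\tau$ with $\Phi_\pi(\tau)\leq\tau$. In particular, $\sigma^0\leq\sigma^1,\sigma^2$.

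\paragraph{Step 5: the restrictions of $\sigma^1$ and $\sigma^2$ to $\{t_1,t_2\}$ are comparable.}
Let $Y_h=\{v\in N\mid\sigma^h(v)>\sigma^{3-h}(v)\}$, and call a cell \emph{contested} if it meets both $Y_1$ and $Y_2$. By (\ref{Phi}), a cell that is high at $(\sigma^h,h)$ but not at $(\sigma^{3-h},3-h)$ misses $Y_{3-h}$. So a contested cell is high at both or at neither. In the first case all its nodes in $Y_1\cup Y_2$ are positive, and in the second case they are all negative.

Say that $u\in N$ \emph{leads to} $v\in N$ if there is an arc from $u$ to $v$, or if the cell of $v$ is not contested and there is an arc from $u$ into that cell. We claim that every node of $Y_h$ is the end of a sequence in $Y_h$ that starts at $s_h$ and in which each node leads to the next.

We prove this for $h=1$; the other case is the same. Let $Z$ be the set of nodes of $Y_1$ for which the claim fails, and let $\tau$ be $\sigma^1$ with its values on $Z$ lowered to $0$. Take $v\in Z$. Then $v\neq s_1$. Every $u$ that leads to $v$ has $\tau(u)\leq\sigma^2(u)$, since otherwise $u\in Y_1\setminus Z$ and the claim would hold for $v$. There are three cases.
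\begin{itemize}
\item The cell of $v$ is not contested. Then $\tau\leq\sigma^2$ at all nodes of $N$ with an arc into the cell, and Step 4 gives $\Phi_1(\tau)(v)\leq\Phi_2(\sigma^2)(v)=0$.
\item The cell is contested and $v$ is positive. The cell is high at $(\sigma^2,2)$ and $\sigma^2(v)=0$, so $V_v=\emptyset$ there. Hence $V_v=\emptyset$ at $(\tau,1)$, and $\Phi_1(\tau)(v)=0$.
\item The cell is contested and $v$ is negative. Since $\sigma^2(v)=0$, we have $V_v\neq\emptyset$ at $(\sigma^2,2)$ and hence at $(\tau,1)$. The cell is not high at $(\sigma^1,1)$ and hence not at $(\tau,1)$. So $\Phi_1(\tau)(v)=0$.
\end{itemize}
Also $\Phi_1(\tau)\leq\Phi_1(\sigma^1)=\sigma^1$. Therefore $\Phi_1(\tau)\leq\tau$, which gives $\sigma^1\leq\tau$ and $Z=\emptyset$. This proves the claim.

Suppose that the two restrictions are incomparable. Then each $Y_h$ contains $t_1$ or $t_2$, and we take a sequence as in the claim from $s_h$ to that node. We show by induction on $i$ that it passes through $u_i^h$. This holds for $i=0$. If the two sequences pass through $u_{i-1}^1$ and $u_{i-1}^2$, both continue into $\mathcal B_i$, possibly through a subdividing node. So $\mathcal B_i$ is contested. A step into a contested cell or into a one-node cell follows an arc. Hence the sequence from $s_h$ passes through some $x_\ell^h$ and then through $u_i^h$.

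It follows that all cells $\mathcal B_i$ are contested, so the sequence from $s_2$ is a directed walk in $N$. From $c_0$ it can end only at $t_2$, and so it visits a node $y_{\ell,j}\in Y_2$ for every clause $C_j$. Make variable $i$ true if the nodes of $Y_1\cup Y_2$ in $\mathcal B_i$ are positive, and false if they are negative. Every visited node $y_{\ell,j}$ then belongs to a true literal. This satisfies $\varphi$, a contradiction.

\paragraph{Step 6: closing the loop.}
For a signal $\pi$ of $P$, use on the cells of $N$ the solutions selected at $(\sigma^\pi,\pi)$. They are consistent with one another because $\sigma^\pi$ is a fixed point. They determine a set $V_Q(\pi)$, which depends only on $\sigma^\pi(t_1)$ and $\sigma^\pi(t_2)$ and weakly shrinks as these values rise. By Steps 4 and 5, the three sets $V_Q(\pi)$ are totally ordered by inclusion, and $V_Q(0)$ is the largest.

For a signal $\kappa$ of $Q$, use any solutions of the cells $\{z_1\}$ and $\{z_2\}$. They determine a set $V_P(\kappa)$. The node $z_h$ is active exactly when $V_{z_h}\neq\emptyset$, and $V_{z_h}$ is smallest when $\kappa=0$. Hence $V_P(\kappa)\subseteq V_P(0)$.

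It remains to solve the cells $\{P\}$ and $\{Q\}$ simultaneously. A solution of such a cell $\{v\}$ gives $T_v$ to any efficient firm in $V_v$, or leaves $v$ inactive if $V_v=\emptyset$. If $V_Q(0)=\emptyset$, then all $V_Q(\pi)$ are empty; leave $Q$ inactive and solve $\{P\}$ for the signal $\kappa=0$. Otherwise let $g$ be an efficient firm in the smallest nonempty set $V_Q(\pi)$. Then $g$ lies in every nonempty $V_Q(\pi)$. Let $\kappa$ be the signal of $Q$ when $g$ hires $T_Q$.
\begin{itemize}
\item If $V_P(\kappa)=\emptyset$, leave $P$ inactive and give $T_Q$ to $g\in V_Q(0)$.
\item If $V_P(\kappa)\neq\emptyset$, give $T_P$ to an efficient firm $g'\in V_P(\kappa)$, and let $\pi$ be the resulting signal of $P$. Give $T_Q$ to $g$ if $V_Q(\pi)\neq\emptyset$, and leave $Q$ inactive otherwise. The signal of $Q$ is then $\kappa$ or $0$, and $g'$ lies in both $V_P(\kappa)$ and $V_P(0)$.
\end{itemize}
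In every case the plan restricts to a solution on each cell, and Step 3 gives a stable matching. \qed

\medskip
The type $\D$ is never perfect. The teams $T_P,T_{z_1},T_{z_2}$ and the eight labelled hyperedges of the arcs $Q\to z_h$ and $z_h\to P$ form a hole of length $11$. So each unsatisfiable formula yields a type that guarantees stability without being perfect.

\subsection{Proof of Theorem \ref{thm_app}}

Let $\T$ consist of all groups and joint groups, and let $\R$ consist of all pairs of disjoint headed groups of the same profession. The market conforms to $(\T,\R)$. By Theorem \ref{thm_team} and Facts \ref{fact_L} and \ref{fact_S}, it suffices to show that a family $\mathcal E$ of hyperedges of $\Hy$ is never an odd hole or odd antihole, and has a common point if it is pairwise intersecting.

Suppose first that $\mathcal E$ contains a group that is not headed. Such groups carry no label. Among them choose one, $A$, whose top worker $w$ is deepest in the forest. Let $E\in\mathcal E$ meet $A$ in a worker $w'$. The workers of $E$ in the tree of $w$ form a connected set, whose top is an ancestor of $w'$ (or $w'$ itself) and is no deeper than $w$. The path from that top to $w'$ passes through $w$, so $w\in E$. Thus all members of $\mathcal E$ that meet $A$ contain $w$. If $\mathcal E$ is pairwise intersecting, $w$ is a common point. Moreover, the neighbors of $A$ in $\mathcal E$ are pairwise adjacent, which is true of no vertex of an odd hole or odd antihole.

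Otherwise two members of $\mathcal E$ meet exactly when they share a root or a label. Put the roots of the first profession and the labels of the second profession on one side, and the remaining roots and labels on the other. Each member of $\mathcal E$ contains at most one point from each side. If it contains none from some side, give it a new point of its own on that side. The intersection graph of $\mathcal E$ is then the line graph of a bipartite multigraph, which is perfect by K\H{o}nig's edge-coloring theorem. Pairwise intersecting edges of a bipartite multigraph have a common end, which gives the common point. \qed

\end{document}
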